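# THE PRICE OF WEAK CONTINUITY IN FITTING NORMAL MIXTURES

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a distribution lies within Prohorov distance $\epsilon$ of a member of a compact model, its minimum distance fit lies within $2\epsilon$ of that member. We show that in several standard normal mixture models no weakly continuous fit by mixtures of the same type attains this order. For two univariate components, with arbitrary weights and with means and variances in compact intervals, the least maximum bias of a weakly continuous fit has exact order $\epsilon^{5/6}$. For $k\ge2$ such components it is at least of order $\epsilon^{(3k-1)/(4k-2)}$. For $k\ge3$ equally weighted components in the plane, with identity covariance and bounded centres, it lies between the orders $\epsilon^{4/k}$ and $\epsilon^{2/k}$, and has exact order $\epsilon^{2/3}$ when $k=3$. The same bounds govern estimators that are continuous functions of $n\ge C\epsilon^{-2}\log(1/\epsilon)$ observations, of which an adversary replaces a fraction $\epsilon$.

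2020 *Mathematics subject classification*: primary 62G35; secondary 62F35, 62H30.
Keywords and phrases: weak continuity, maximum bias, normal mixtures, Prohorov distance, method of moments.

## 1. Introduction

Since Hampel [9], weak continuity has been the basic qualitative requirement on a statistical functional. Clarke [3] proved that M-functionals with bounded smooth scores are continuous at a regular point $F_\theta$ of a parametric model. In [4] he extended this to every distribution in a Prohorov neighbourhood of $F_\theta$, which is the property needed when the model is only approximately true. An application cited there is to mixtures of univariate normal distributions [5]. These results require a nonsingular derivative matrix, and give no control as components merge.

Quantitative robustness needs no such regularity. As Donoho and Liu [6] stressed, the member of the model nearest to $G$ is within $2\epsilon$ of every $F_\theta$ that is within $\epsilon$ of $G$. Li and Schmidt [17] give algorithms for univariate normal mixtures with a guarantee of this kind in total variation. The nearest member, however, can jump as $G$ varies. One would like a fit which is continuous on a neighbourhood, as in [4], and whose bias is uniformly of order $\epsilon$, as in [6].

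We prove that no such fit exists in Pearson's two-component model, with means and variances in compact intervals. The best order for a continuous two-component fit is $\epsilon^{5/6}$, and one functional, continuous at every distribution, attains it for all $\epsilon$. For equal-weight fits to $k$ equally weighted spherical components in the plane, the best exponent is of order $1/k$. Throughout, bias is measured between distributions and continuity is asked only of the fitted distribution. Label switching therefore plays no part.

The cause is geometric. Two different two-component mixtures can share five moments. When both are shrunk by a factor $t$ towards one normal distribution they are at distance of order $t^6$, yet every path joining them through two-component mixtures has diameter at least of order $t^5$. In the plane, rotating a regular $k$-gon of radius $t$ gives a loop of mixtures of diameter of order $t^k$. It cannot be contracted through equally weighted mixtures without moving a distance of order $t^4$.

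Mixtures sharing five moments go back to Pearson [19], and Hardt and Price [10] used them to bound sample sizes. Loops that shrink faster than their surroundings are familiar in singularity theory [2]. Ellis [8] used topology to force discontinuities of plane-fitting methods. For neural networks, Kainen, Kůrková and Vogt [13] showed that best approximation is not continuous, and Yarotsky [21] found a gap in rates between continuous and arbitrary choices of weights. Iverson *et al.* [12] bound the sensitivity of accurate estimators of a normal mean. To our knowledge, it has not been shown before that continuity alone changes the order of the minimax bias in a classical model.

## 2. Maximum bias and the six moment theorem

Let $\mathscr G$ be the set of distributions on the line or on the plane. Write $d$ for Prohorov distance, $\|F-G\|=\sup_A|F(A)-G(A)|$, and $\varphi_F$ for the characteristic function. Then

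$$(2.1)\qquad d(F,G)\le\|F-G\|,\qquad |\varphi_F(s)-\varphi_G(s)|\le(2+|s|)\,d(F,G).$$

The model $\mathscr F=\{F_\theta\mid\theta\in\Theta\}$ is compact, and lies in a class $\mathscr M$ of permitted answers. Let $\mathscr U_\epsilon$ be the set of $G$ with $d(G,F_\theta)\le\epsilon$ for some $\theta$. A *fit* is a map $T$ into $\mathscr M$, defined at least on $\mathscr U_\epsilon$. Put

$$B(T,\epsilon)=\sup\{d(T[G],F_\theta)\mid\theta\in\Theta,\ d(G,F_\theta)\le\epsilon\},$$

$$\beta(\epsilon)=\inf\{B(T,\epsilon)\mid T\text{ is weakly continuous on }\mathscr U_\epsilon\}.$$

The fits in this infimum may depend on $\epsilon$ and need not be Fisher consistent. Without continuity the infimum is at most $2\epsilon$.

For $z=(a,b)\in\mathbb R^2$ put $g_z(s)=as+bs^2/2$, and define polynomials $H_j$ by $e^{g_z(s)}=\sum H_j(z)s^j/j!$. They satisfy

$$(2.2)\qquad H_{j+1}=aH_j+jbH_{j-1}.$$

We call a function *homogeneous of degree $j$* if the dilation $(a,b)\mapsto(ta,t^2b)$, $t>0$, multiplies it by $t^j$. This holds for $H_j$. For a finitely supported measure $\nu$ on $\mathbb R^2$ let $M_j(\nu)=\int H_j\,d\nu$. If $\nu$ is a probability measure carried by $\{b>0\}$, these are the moments of $\int N(a,b)\,d\nu$. When $b$ is unrestricted we call $\nu$ a *formal mixture*, and still speak of its moments and cumulants.

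KALAI, MOITRA AND VALIANT [14]. *A nonzero linear combination of $m$ univariate normal densities with distinct variances has at most $2(m-1)$ zeros.*

By perturbing the variances, the difference of two two-component densities changes sign at most six times. If it is orthogonal to all polynomials of degree at most six, it therefore vanishes. Distinct normal densities are linearly independent [20]. Adding a large constant to all variances, we obtain the *six moment theorem*: a formal mixture with at most two atoms is determined, among such mixtures, by $M_1,\dots,M_6$.

We also need the following fact, on the line and for identity covariances in the plane.

(2.3) *If $k$-component normal mixtures converge weakly to one with $k$ distinct components of positive weight, their parameters converge after relabelling. If all weights are $1/k$, distinctness is not needed.*

Indeed, along a subsequence the weights converge, and each component either converges to a possibly degenerate normal law or tends vaguely to zero. The limit mixture has a density and mass one, so the components with positive limiting weight have nondegenerate limits. Linear independence identifies them.

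## 3. Assumptions and main results

We assume one of the following.

CONDITIONS:

**U**$_k$ ($k\ge2$): $\mathscr M$ consists of all mixtures $\sum_{i=1}^kp_iN(\mu_i,v_i)$ on the line. In $\mathscr F$ the weights $p_i\ge0$ are arbitrary, $\mu_i\in[\mu_-,\mu_+]$ and $v_i\in[v_-,v_+]$, where $\mu_-<\mu_+$ and $0<v_-<v_+$.

**P**$_k$ ($k\ge3$): $\mathscr M$ consists of all mixtures $\sum_{i=1}^kp_iN(z_i,I)$ in the plane. In $\mathscr F$ the centres lie in a fixed closed disc of positive radius about the origin.

**E**$_k$ ($k\ge3$): as P$_k$, but all weights equal $1/k$ in both $\mathscr M$ and $\mathscr F$.

Below, $c$, $C$ and $\epsilon_0$ are positive constants depending only on the model. Define

$$\gamma=\frac{3k-1}{4k-2}\ \text{ under U}_k,\qquad \gamma=\frac23\ \text{ under P}_k,\qquad \gamma=\min\Big(\frac23,\frac4k\Big)\ \text{ under E}_k .$$

THEOREM 1. *Under each of these conditions, $\beta(\epsilon)\ge c\epsilon^\gamma$ for $0<\epsilon\le\epsilon_0$. This remains true if Prohorov neighbourhoods are replaced by the smaller gross error neighbourhoods $\{G\mid G\ge(1-\epsilon)F_\theta\}$.*

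THEOREM 2. *Let $\gamma'=5/6$ under* U$_2$ *and $\gamma'=2/k$ under* E$_k$. *In either case there is a Fisher consistent fit $T$, weakly continuous on all of $\mathscr G$, such that*

$$\|T[G]-F_\theta\|\le C\,d(G,F_\theta)^{\gamma'}\qquad(G\in\mathscr G,\ \theta\in\Theta).$$

*Hence $\beta(\epsilon)$ has exact order $\epsilon^{5/6}$ under* U$_2$ *and $\epsilon^{2/3}$ under* E$_3$.

COROLLARY 1. *Under the conditions of Theorem 1, let $T_n$ be $\mathscr M$-valued estimators. Suppose that at every $G\in\mathscr U_\epsilon$ they are qualitatively robust in Hampel's sense and converge in probability to some $T[G]\in\mathscr M$. Then $B(T,\epsilon)\ge c\epsilon^\gamma$.*

For a sample $X$ of size $n$ from $F_\theta$, let $e_\theta(X)$ be the supremum of $d(T_n(Y),F_\theta)$ over all $Y$ differing from $X$ in at most $\epsilon n$ observations.

COROLLARY 2. *Under the conditions of Theorem 1, let $n\ge C\epsilon^{-2}\log(1/\epsilon)$.*

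(a) *Some $\mathscr M$-valued estimator has $E\,e_\theta(X)\le C\epsilon$ for all $\theta$.*

(b) *For every $\mathscr M$-valued estimator that is a continuous function of the observations, there is a $\theta$ with $P\{e_\theta(X)>c\epsilon^\gamma\}>1/2$.*

(c) *Under* U$_2$ *or* E$_k$, *some such continuous estimator has $E\,e_\theta(X)\le C\epsilon^{\gamma'}$ for all $\theta$.*

## 4. Proofs

### 4.1. Moments and distances

The first lemma reduces distances to moments. The use of Hilbert's basis theorem follows Belkin and Sinha [1]. For location mixtures, Doss *et al.* [7] prove an explicit form of the first inequality.

LEMMA 1. *For each class $\mathscr M$ above there is an $N_0$ with the following property. Given $N\ge N_0$ and a compact set of parameters, there are finitely many frequencies $s_l$ and constants $C,C'$ such that on that set*

$$\|F_\theta-F_\tau\|\le C\max_{|\alpha|\le N}\Big|\int x^\alpha\,d(F_\theta-F_\tau)\Big|\le C'D(F_\theta,F_\tau),$$

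*where $D(F,G)=\max_l|\varphi_F(s_l)-\varphi_G(s_l)|$.*

PROOF OF LEMMA 1. Allow free weights to be negative, so that the parameters range over an open set, and let $f_\theta$ be the density. For measurable $h$ of polynomial growth, $\Delta_h(\theta,\tau)=\int h(f_\theta-f_\tau)$ is real analytic. Let $\mathscr T$ be either the set of monomials or the set of functions $\cos(s\cdot x)$, $\sin(s\cdot x)$.

We claim that at each point the germ of $\Delta_h$ lies in the ideal generated by the germs $\Delta_g$, $g\in\mathscr T$. By Krull's intersection theorem it is enough that each finite jet of $\Delta_h$ be a linear combination of the corresponding jets of the $\Delta_g$. Suppose that a differential operator, evaluated at the point, annihilates every $\Delta_g$. Applied to $f_\theta-f_\tau$, it gives a finite sum of polynomials times normal densities which is orthogonal to $\mathscr T$, and hence is zero. So the operator annihilates $\Delta_h$, which proves the claim.

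Moment differences are polynomials in $(\theta,\tau)$, so those of order at most some $N_0$ generate the ideal of all of them. Let $\Delta$ be the maximum in the statement. The claim and compactness give $|\Delta_h|\le C_h\Delta$ for every bounded $h$. By the uniform boundedness principle, the functions $(f_\theta-f_\tau)/\Delta$ with $\Delta>0$ are bounded in $L^1$. This gives the first inequality. For the second, apply the claim with trigonometric $\mathscr T$ to the finitely many monomials concerned, and use compactness. □

Fix $N\ge\max(N_0,k,14)$, and take $D$ from Lemma 1 for the set $\Theta$. By (2.1), $D\le Cd$. If $\lambda(\theta)$ is a real polynomial in the moments of order at most $N$, then for large $C$

$$(4.1)\qquad \hat\lambda[G]=\min_{\theta\in\Theta}\{\lambda(\theta)+C\,D(G,F_\theta)\}$$

is bounded and weakly continuous on $\mathscr G$, and $|\hat\lambda[G]-\lambda(\theta)|\le C\,D(G,F_\theta)$ for all $\theta$.

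### 4.2. Lower bounds

Define the homogeneous polynomials

$$Q_j=(j+1)H_j^2-jH_{j-1}H_{j+1},\qquad J_j=\det\big(H_i,\ \partial_aH_i,\ \partial_bH_i\big)_{i=j,j+1,j+2}.$$

Both equal $1$ at $(1,0)$. The relations (2.2) for $j$ and $j+1$ are linear equations for $(a,b)$ with determinant $Q_j$. Therefore:

(4.2) *If $H_i(z)=\Lambda H_i(z')$ for $j-1\le i\le j+2$, and $Q_j(z)\ne0$, then $z=z'$.*

LEMMA 2. *Let $k\ge1$ and $m=4k-3$. There are positive measures $\nu,\nu'$ on $\mathbb R^2$, each with exactly $k$ atoms, such that*

(i) *$A_j=M_j(\nu)-M_j(\nu')$ vanishes for $0\le j\le m$, and $A_{m+1}\neq0$;*

(ii) *$(A_0,\dots,A_m)$ has a derivative of full rank in the $6k$ weights and coordinates;*

(iii) *$(M_0,\dots,M_{3k-1})$ has a nonsingular derivative in the $3k$ weights and coordinates of $\nu$.*

PROOF OF LEMMA 2. For $k=1$ take unit masses at $(0,0)$ and $(0,1)$. We pass from $k$ to $k+1$ by adding a distant light atom to each measure.

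The Hermite polynomial $a\mapsto H_{m+3}(a,-1)$ has $4k$ simple real zeros, and its derivative is $(m+3)H_{m+2}(a,-1)$. Choose two zeros at which the derivative is positive. By (2.2), just to the right of each the triple $(H_{m+2},H_{m+3},H_{m+4})$ has signs $(+,+,-)$, and the ratio $-H_{m+3}^2/(H_{m+2}H_{m+4})$ takes all small positive values. Choose a point near each zero with the same value of this ratio, avoiding the finitely many zeros of $Q_{m+2}Q_{m+3}J_{m+2}J_{3k}$ on the line $b=-1$.

After a dilation of the second point, the two triples are positively proportional. We thus obtain points $z\ne z'$ and weights $w,w'>0$ such that

$$E_j=wH_j(z)-w'H_j(z')$$

vanishes for $j=m+2,m+3,m+4$. By (4.2), $E_{m+1}$ and $E_{m+5}$ are nonzero. Interchanging the points if necessary and rescaling both weights, we arrange that $E_{m+1}=-A_{m+1}$.

For small $r>0$, add to $\nu$ an atom of weight $wr^{m+1}$ at the dilation of $z$ by $1/r$. Treat $\nu'$ likewise, using $w'$ and $z'$. The moment differences become $A_j+r^{m+1-j}E_j$. They vanish up to order $m+4$ exactly when

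$$A_j+r^{m+1-j}E_j=0\quad(j\le m+1),\qquad r^{j-m-1}A_j+E_j=0\quad(m+2\le j\le m+4).$$

Regard this as a system in all the old and new parameters. We have a solution at $r=0$. There the first $m+1$ equations involve only the old parameters, and have full rank by (ii). The last four have rank four in the new parameters. Indeed, the last three have rank three because $J_{m+2}(z)\ne0$, while a common rescaling of $w,w'$ keeps them zero and changes $E_{m+1}$. The implicit function theorem gives nearby solutions of full rank for small $r>0$. The difference of order $m+5$ is $r^{-4}(E_{m+5}+o(1))\neq0$. This proves (i) and (ii).

For (iii), take the derivative matrix of $M_0,\dots,M_{3k+2}$. Multiply the three columns belonging to $(w,z)$ by $r^{3k-m-3/2}$, and multiply each row $j\ge3k$ by $r^{j-3k+1/2}$. As $r\to0$ the result tends to a block diagonal matrix. One block is the old derivative, and the other has determinant $w^2J_{3k}(z)\ne0$. □

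LEMMA 3. *Assume one of the conditions of Section 3. For every small $\eta>0$ there are distributions $G_u$ and parameters $\theta(u)\in\Theta$, indexed by a fixed compact interval or disc $K$, such that*

(i) *$G_u\ge(1-\eta)F_{\theta(u)}$ and $\|G_u-G_v\|\le C|u-v|/\eta$;*

(ii) *every continuous map $\tau:K\to\mathscr M$ has $d(\tau(u),F_{\theta(u)})\ge c\eta^\gamma$ for some $u$.*

PROOF OF LEMMA 3. In proving (ii) we may assume that $\sup_ud(\tau(u),F_{\theta(u)})$ is below a small constant that does not depend on $\eta$.

*The line.* Normalise the measures of Lemma 2 to have mass one, and fix an interior point $(\mu_0,v_0)$ of the rectangle of means and variances. For a formal mixture $\omega$ put

$$\omega_t=\int N(\mu_0+ta,\ v_0+t^2b)\,d\omega(a,b).$$

Its characteristic function is

$$(4.3)\qquad e^{i\mu_0s-v_0s^2/2}\sum_jM_j(\omega)(its)^j/j!.$$

Let $W$ be a small closed ball about $\nu$ in the $(3k-1)$-dimensional parameter space. Choose it so that its members have $k$ distinct atoms of positive weight and $(M_1,\dots,M_{3k-1})$ is injective on it. In particular $\nu'$ is not represented in $W$.

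For $\omega\in\partial W$ the quantity $\max_{j\le3k-1}|M_j(\omega)-M_j(\nu)|$ is bounded below. All norms on polynomials of degree at most $3k-1$ are equivalent. So (2.1) and (4.3), taken over $|s|\le1$, give $d(\omega_t,\nu_t)\ge ct^{3k-1}-Ct^{3k}$. By (4.3) and Lemma 1 we also have $\|\nu_t-\nu'_t\|\le Ct^{4k-2}$. Since $k\ge2$, there is a $t_0>0$ such that, for $0<t\le t_0$, both $\nu_t$ and $\nu'_t$ lie in $\mathscr F$ and

$$(4.4)\qquad \min\{d(\omega_t,\nu_t),\,d(\omega_t,\nu_t')\}\ge ct^{3k-1}\qquad(\omega\in\partial W).$$

Choose $t_1=c\eta^{1/(4k-2)}$ so that $\|\nu_{t_1}-\nu'_{t_1}\|\le\eta$. Let $G^*$ have density proportional to the larger of the densities of $\nu_{t_1}$ and $\nu'_{t_1}$. Then $G^*$ dominates $1-\eta$ times each of them. Let $G_u$, $0\le u\le1$, run through four pieces in turn:

1. $\nu_t$, as $t$ falls from $t_0$ to $t_1$;
2. the segment from $\nu_{t_1}$ to $G^*$;
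3. the segment from $G^*$ to $\nu'_{t_1}$;
4. $\nu'_t$, as $t$ rises from $t_1$ to $t_0$.

Let $t(u)$ be the current value of $t$. Take $F_{\theta(u)}=\nu_{t(u)}$ on the first two pieces and $F_{\theta(u)}=\nu'_{t(u)}$ on the others. Then (i) holds.

The set of $u$ for which $\tau(u)=\omega_{t(u)}$ with $\omega\in W$ is closed, and it omits $1$. The set of $u$ for which this holds with $\omega$ interior to $W$ is open and contains $0$, both by (2.3). By connectedness the two sets differ. Hence $\tau(u)=\omega_{t(u)}$ for some $u$ and some $\omega\in\partial W$, and (4.4) gives (ii).

*The plane.* Identify the plane with $\mathbb C$, and let $l$ be $3$ or $k$. Let $L_z$ be the equally weighted mixture whose centres are the $l$ points $ze^{2\pi ij/l}$ and $k-l$ fixed distinct nonzero points of the model's disc. Take $K=\{|z|\le t_0\}$ with $t_0$ small. If $f$ is the standard normal density, the moving centres contribute

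$$k^{-1}f(x)e^{-|z|^2/2}\sum_j\exp\langle x,ze^{2\pi ij/l}\rangle$$

to the density. The Taylor terms of the sum of degree less than $l$ do not depend on $\arg z$. Thus for $|z|=t$ the densities of $L_z$ and $L_t$ differ by at most $2t^l|x|^le^{|x|}f(x)$. With $t_1=c\eta^{1/l}$, a single distribution $G^*$ therefore dominates $(1-\eta)L_z$ for all $|z|=t_1$.

For $|z|\ge t_1$ put $G_z=F_{\theta(z)}=L_z$. For $0<|z|<t_1$ put

$$F_{\theta(z)}=L_{t_1z/|z|},\qquad G_z=\frac{|z|}{t_1}F_{\theta(z)}+\Big(1-\frac{|z|}{t_1}\Big)G^*.$$

Finally put $G_0=G^*$ and $F_{\theta(0)}=L_{t_1}$. Then (i) holds.

We use one consequence of (2.1). Suppose that $g$ is the Fourier transform of a measure with bounded total variation and support in a fixed ball. Then the integrals of $g$ against two mixing measures differ by at most $C$ times the Prohorov distance between the mixtures.

*The exponent $4/k$ under* E$_k$. Take $l=k$. The product of the centres is continuous on $\mathscr M$ by (2.3), and equals $\pm z^k$ at $L_z$. Its value at $\tau(z)$ therefore has winding number $k$ on $\partial K$, and vanishes at some $z\in K$. That mixture $\tau(z)$ has a centre at the origin.

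Put $t=\max(|z|,t_1)$. Let $\chi(x)=1-|x|^2/4+\cdots$ be the average of $\cos\langle s,x\rangle$ over unit vectors $s$, and take $g=(\chi-\chi(t))^2$. This function vanishes at every centre of $F_{\theta(z)}$. Its average over the centres of $\tau(z)$ is at least $g(0)/k\ge ct^4$. Hence $d(\tau(z),F_{\theta(z)})\ge ct_1^4=c\eta^{4/k}$.

*The exponent $2/3$ under* P$_k$ *or* E$_k$. Take $l=3$. On mixtures with $k$ distinct centres of positive weight, the discriminant $\prod_{i<j}(z_i-z_j)^2$ is continuous and nonzero. At $L_z$ it is $z^6$ times a factor with no zero in $K$. The winding argument now shows that some $\tau(z)$ has at most $k-1$ centres.

Choose real trigonometric polynomials $f_1,\dots,f_k$ as follows. The first three vanish at the fixed centres, and equal $1,x_1,x_2$ respectively up to $O(|x|^2)$ at the origin. Each of the others is $O(|x|^2)$ at the origin, equals one at its own fixed centre, and vanishes at the remaining fixed centres. Some $h=\sum\lambda_if_i$ with $\sum\lambda_i^2=1$ vanishes at all centres of $\tau(z)$. With $t=\max(|z|,t_1)$, the vector of values of $h$ at the centres of $F_{\theta(z)}$ has length

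$$\Big(3\lambda_1^2+\tfrac32t^2(\lambda_2^2+\lambda_3^2)+\sum_{i>3}\lambda_i^2\Big)^{1/2}+O(t^2)\ \ge\ t/2 .$$

Taking $g=h^2$ gives $d(\tau(z),F_{\theta(z)})\ge ct_1^2=c\eta^{2/3}$. □

Theorem 1 follows on taking $\eta=\epsilon$ and $\tau(u)=T[G_u]$. □

### 4.3. Upper bounds

Under U$_2$ the fit will match four estimated cumulants exactly. This leaves a curve of candidates, on which we choose a point by averaging.

A formal mixture with weights $p$ and $q=1-p$ at $z_1$ and $z_2$ is determined by its first two cumulants and its *shape* $\xi=(p,z)$, where $z=(a,b)=z_1-z_2$. The *mirror image* $(q,-z)$ gives the same mixture. For $j\ge3$ the $j$th cumulant is the $j$th derivative of $\log(q+pe^{g_z})$ at $0$. It has the form

$$\kappa_j(\xi)=pq\,h_j(p,z),$$

where $h_j$ is a polynomial, homogeneous of degree $j$ in $z$, with $h_j(0,z)=H_j(z)$. In particular

$$h_3=3ab+(q-p)a^3,\qquad h_4=3b^2+6(q-p)a^2b+(1-6pq)a^4 .$$

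The Jacobian determinant of $h=(h_3,h_4)$ in $(a,b)$ is $6a^4+18b^2$. By Euler's identity it follows that $h\ne0$ for $z\neq0$. So, uniformly in $p\in[0,1]$,

$$(4.5)\qquad t(z):=(a^4+b^2)^{1/4}\asymp|h_3|^{1/3}+|h_4|^{1/4}.$$

Thus $(p,z)\mapsto(p,h)$ is a proper local homeomorphism of $[0,1]\times(\mathbb R^2\setminus0)$ to itself, and hence a covering. It has two sheets, since $h(\frac12,z)=(0,3)$ only for $z=(0,\pm1)$.

For $y\ne0$, the shapes with $(\kappa_3,\kappa_4)=y$ therefore form two disjoint *curves*, the lifts of $p\mapsto(p,y/(pq))$, $0<p<1$. Mirroring interchanges them, as one sees at $p=\frac12$. For two shapes on a curve, (4.5) gives

$$(4.6)\qquad t(z')\le C\Lambda^{-1/4}t(z)\qquad\text{if }\Lambda=p'q'/(pq)\ge1 .$$

LEMMA 4. (i) *Along the curves $d\kappa_j/dp=V_j(p,z)$, where $V_j$ is continuous on $[0,1]\times(\mathbb R^2\setminus0)$ and homogeneous of degree $j$. The functions $V_5$ and $V_6$ have no common zero.*

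(ii) *If $\xi,\xi'$ lie on one curve, $pq\le p'q'$ and $t=t(z)$, then*

$$\min(pq,|p-p'|)\le C\sum_{j=5,6}t^{-j}|\kappa_j(\xi)-\kappa_j(\xi')| .$$

PROOF OF LEMMA 4. (i) Put $\dot z=pq\,dz/dp$. Then

$$V_j=(q-p)h_j+pq\,\partial_ph_j+\nabla_zh_j\cdot\dot z.$$

The equations $V_3=V_4=0$ determine $\dot z$ continuously, also at $p=0$ and $p=1$. Homogeneity holds because dilations take curves to curves.

Differentiate $\log(q+pe^{g_z})$ along a curve and subtract the quadratic $g_{\dot z}/q$. This gives

$$\frac{(1+g_{\dot z})(e^{g_z}-1)}{q+pe^{g_z}}=A(s)+\sum_{j\ge3}V_j\frac{s^j}{j!},$$

where $A$ is a polynomial of degree at most two with $A(0)=0$. By continuity this holds for $0\le p\le1$.

Suppose that $V_5=V_6=0$. Then $P_1e^{g_z}-P_2=O(s^7)$, where $P_1=1+g_{\dot z}-pA$ and $P_2=1+g_{\dot z}+qA$. Taking logarithmic derivatives,

$$P_1'P_2-P_1P_2'+g_z'P_1P_2=O(s^6).$$

The left side has degree at most five, so it vanishes. Then $e^{g_z}=P_2/P_1$ is rational, which is impossible for $z\neq0$.

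(ii) Suppose that the ratio of the sum to the minimum tends to zero along a sequence of pairs. By dilating and mirroring we may assume that $t=1$ and $p\le\frac12$. Pass to a subsequence on which $\xi\to\xi_0=(p_0,z_0)$ and $\Lambda=p'q'/(pq)\to\Lambda_0\in[1,\infty]$. We have

$$h_j(\xi)-\Lambda h_j(\xi')\to0\qquad(3\le j\le6).$$

If $\Lambda_0=\infty$ then $p_0=0$, and (4.6) gives $H_5(z_0)=H_6(z_0)=0$. By (2.2) this forces $z_0=0$, which is false. So $\Lambda_0$ is finite, and we may assume that $\xi'\to\xi_0'$.

We claim that $\Lambda_0=1$ and that $\xi'_0$ is $\xi_0$ or its mirror image. If $p_0>0$, this follows from the six moment theorem. If $p_0=0$, then $\xi_0'$ or its mirror image has the form $(0,z'')$, and $H_j(z_0)=\Lambda_0H_j(z'')$ for $3\le j\le6$. Now

$$Q_4=a^4(a^2+4b)^2+14a^4b^2+45b^4$$

is positive at $z_0$, so (4.2) proves the claim.

Let $\xi^*=(p^*,z^*)$ be whichever of $\xi'$ and its mirror image tends to $\xi_0$. Uniformly for $u$ between $p$ and $p^*$, we have $u\to p_0$ and $u(1-u)/(pq)\to1$. The covering is a homeomorphism near $\xi_0$. Hence over this range the curve through $\xi$ tends to $\xi_0$ and passes through $\xi^*$. The mirror image of $\xi'$ lies on the other curve, so $\xi^*=\xi'$. Consequently

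$$\frac{\kappa_j(\xi')-\kappa_j(\xi)}{p'-p}\to V_j(\xi_0)\qquad(j=5,6).$$

Both quotients tend to zero by assumption, which contradicts (i). □

PROOF OF THEOREM 2. Write $\delta=D(G,F_\theta)\le2$. We prove the stronger bound

$$(4.7)\qquad\|T[G]-F_\theta\|\le C\delta^{\gamma'} .$$

*Construction under* U$_2$. Let $x_j$, $1\le j\le N$, be the extensions (4.1) of the cumulants, evaluated at $G$. Note that $x_2\ge v_-$. Put $x=(x_3,\dots,x_N)$, $y=(x_3,x_4)$ and $\kappa=(\kappa_3,\dots,\kappa_N)$, and use maximum norms.

Let $R_0\ge1$ bound $|h|$ on the model. Fix $R\ge R_0+1$ such that $|y|\le R/8$ for every $G$. Call a shape *admissible* if $|h|\le R$. By (4.5), admissible shapes have bounded $t(z)$ and satisfy

$$(4.8)\qquad|\kappa|\le C(|\kappa_3|+|\kappa_4|).$$

If $y=0$, let $\hat\xi=(\frac12,0)$. Otherwise let $\xi(p)$ be either of the two curves over $y$, restricted to its admissible part $I_y=\{p\mid pq\ge|y|/R\}$. This is a compact interval with $\frac12$ in its interior. Put

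$$\rho=\min_{I_y}|x-\kappa(\xi(p))|,\qquad w(p)=\big(2\rho-|x-\kappa(\xi(p))|\big)_+ .$$

If $\rho>0$, let $\hat p=\int_{I_y}pw\,dp\big/\int_{I_y}w\,dp$. If $\rho=0$, let $\hat p$ be the minimiser, which is unique by Lemma 4. Set $\hat\xi=\xi(\hat p)$, and let $\hat\nu$ be the formal mixture with this shape and with first two cumulants $x_1,x_2$. The other curve gives the same $\hat\nu$. Define

$$T[G]=\int N\big(a,\max(b,v_-/2)\big)\,d\hat\nu(a,b).$$

*Continuity.* Near any $y\ne0$, the curve and the interval $I_y$ can be chosen continuously. Then $\hat p$ is continuous where $\rho>0$. It is also continuous where $\rho=0$, by compactness and uniqueness of the minimiser. At $y=0$ the vector $\kappa(\hat\xi)$ is continuous by (4.8). So the first $N$ moments of $\hat\nu$ are continuous in $G$. The atoms of $\hat\nu$ lie in a fixed compact set, and the six moment theorem shows that $\hat\nu$ is weakly continuous in $G$. Hence so is $T$.

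*The bound $\rho\le C\delta$.* Let $\xi_0=(p_0,z_0)$ be the shape of $F_\theta$. Put $y_0=(\kappa_3,\kappa_4)(\xi_0)$ and $e=|x-\kappa(\xi_0)|\le C\delta$.

If $|y_0|\le R_0e$, then by (4.8) the vectors $x$, $\kappa(\xi_0)$ and $\kappa(\xi(p))$, $p\in I_y$, are all $O(e)$. So $\rho\le Ce$. This case includes $y=0$, where it gives $|\kappa(\hat\xi)-x|\le Ce$ directly.

Otherwise $p_0q_0>e$. The segment from $y_0/(p_0q_0)$ to $y/(p_0q_0)$ then avoids the origin and lies in $\{|h|\le R\}$. Lift it from $z_0$, keeping $p_0$ fixed. For $j\ge5$, $h_j$ is locally a function of $(h_3,h_4)$, and by homogeneity its partial derivatives are $O(t^{j-3})$ and $O(t^{j-4})$. They are thus bounded along the lift, so $\kappa$ changes by at most $Ce$. The lift ends at an admissible shape over $y$. Again $\rho\le Ce$.

*The effect of averaging.* The shape $\hat\xi$ lies on the arc between two admissible shapes $\xi,\xi'$ whose cumulant vectors are within $2\rho$ of $x$. Suppose that $pq\le p'q'$, and put $t=t(z)$ and $\sigma=\min(pq,|p-p'|)$. Since $t$ is bounded, Lemma 4(ii) gives $t^6\sigma\le C\rho$.

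The product of the weights is at least $pq$ all along the arc. By (4.6), for $5\le j\le N$ we have $|\kappa_j|\le Cpq\,t^5$ and $|V_j|\le Ct^5$ there. Hence

$$|\kappa(\hat\xi)-\kappa(\xi)|\le Ct^5\sigma\le C(t^6\sigma)^{5/6}\le C\rho^{5/6}.$$

It follows that the first $N$ moments of $\hat\nu$ are within $C\delta^{5/6}$ of those of $F_\theta$.

*The effect of raising a variance.* Suppose that an atom $z_1$ of $\hat\nu$, of weight $w_1$, has second coordinate below $v_-/2$. It is at distance at least $c$ from the other atom $z_2$, because $x_2\ge v_-$. It is also at distance at least $c$ from the points $z_3,z_4$ that represent the components of $F_\theta$. With $\partial=d/ds$, the operator

$$(\partial-g_{z_4}')^4(\partial-g_{z_3}')^2(\partial-g_{z_2}')$$

annihilates $e^{g_{z_i}}$ for $i=2,3,4$. It sends $e^{g_{z_1}}$ to $Pe^{g_{z_1}}$, where $P$ is a polynomial of degree at most seven. Each factor is injective on polynomial multiples of $e^{g_{z_1}}$, so $P\ne0$. By compactness, some Taylor coefficient of $Pe^{g_{z_1}}$ of order at most seven has modulus at least $c$.

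Apply the operator to the difference of the two moment generating functions. The Taylor coefficients of that difference up to order $14$ are $O(\delta^{5/6})$, so $w_1\le C\delta^{5/6}$. Raising the variance therefore changes the first $N$ moments by $O(\delta^{5/6})$. Lemma 1, applied to a compact parameter set that contains $\Theta$ and all the fits, gives (4.7).

*Construction under* E$_k$. We use complex moments, as Hundrieser *et al.* [11] do for planar deconvolution. If $X\in\mathbb C$ has law $F_\theta$, then $EX^j=k^{-1}\sum z_i^j$. By Newton's identities, the coefficients of $P(\zeta)=\prod(\zeta-z_i)$ are polynomials in the moments of order at most $k$. Extend the real and imaginary parts of the nonleading coefficients by (4.1), obtaining a monic polynomial $\hat P$. Let $T[G]$ be the equally weighted mixture centred at its roots $\hat z_i$. These are bounded, and as an unordered set they are continuous in $G$.

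Let $f$ be a real monomial, cut off smoothly outside a disc that contains all possible roots. Then

$$\sum f(\hat z_i)-\sum f(z_i)=\frac1{2\pi}\int\log|\hat P/P|\ \nabla^2f .$$

On the support of $f$ we have $|\hat P-P|\le C\delta$, and so

$$\big|\log|\hat P/P|\big|\le\log(1+C\delta/|P|)+\log(1+C\delta/|\hat P|).$$

The set where a monic polynomial of degree $k$ has modulus at most $r$ is covered by $k$ discs of radius $r^{1/k}$. Each term on the right therefore has integral at most

$$k\pi(C\delta)^{2/k}\int_0^\infty(e^u-1)^{-2/k}\,du,$$

which is finite for $k\ge3$. The moments of order at most $N$ thus differ by $O(\delta^{2/k})$, and Lemma 1 gives (4.7). □

### 4.4. Estimators

Corollary 1 rests on the known converse to Hampel's theorem; see [16]. Robustness makes the laws of $T_n$ under nearby distributions close, uniformly in $n$. Letting $n\to\infty$ shows that $T$ is continuous on $\mathscr U_\epsilon$, and Theorem 1 applies. □

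PROOF OF COROLLARY 2. Let $F_n$ be the empirical distribution of $X$. That of any permitted $Y$ is within $2\epsilon+D(F_n,F_\theta)$ of $F_\theta$ in the distance $D$, and $E\,D(F_n,F_\theta)\le Cn^{-1/2}$. Minimising $D$ over $\mathscr F$ gives (a), by Lemma 1. Applying the fit of Theorem 2 to the empirical distribution gives (c), by (4.7) and Jensen's inequality.

For (b), suppose that the closed set $A_\theta=\{X\mid e_\theta(X)\le r\}$ has probability at least $\frac12$ under $F_\theta$ for every $\theta$. Apply Lemma 3 with $\eta=\epsilon/15$. Triangulate $K$ into $O(\eta^{-4})$ simplices, on each of which $F_{\theta(u)}$ varies by at most $3\eta$ in total variation.

We couple the laws $F_{\theta(v)}$ at the vertices $v$ as in [15]. Draw independent points uniformly under the graph of the maximum of their densities, and assign to $v$ the abscissa of the first point that lies under its own density. Adjacent vertices receive different values with probability at most $6\eta$. Repeating this $n$ times independently gives samples $X^v$.

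By the bounded differences inequality [18], two adjacent samples differ in more than $7\eta n$ places with probability at most $e^{-2\eta^2n}$. By the same inequality, the Hamming distance from $X^v$ to $A_{\theta(v)}$ exceeds $\eta n$ with probability at most $2e^{-\eta^2n}$. Under our assumption on $n$ there is an outcome for which none of these events occurs. Fix it.

Extend $v\mapsto X^v$ linearly over each simplex to a continuous map $u\mapsto X(u)$. If $v$ is a vertex of a simplex containing $u$, then $X(u)$ differs from some point of $A_{\theta(v)}$ in at most $15\eta n=\epsilon n$ places. So $\tau(u)=T_n(X(u))$ is continuous and satisfies $d(\tau(u),F_{\theta(u)})\le r+3\eta$ for all $u$. Lemma 3 gives $r\ge c\eta^\gamma-3\eta$. Since $\gamma<1$, this proves (b). □

Return finally to M-estimation of a univariate normal mixture. At a parameter satisfying Conditions W of [4] there is a root that is continuous on a neighbourhood. Theorem 1 shows that, whatever the estimating function and the selection rule, such roots cannot be joined into a continuous fit with bias $O(\epsilon)$ over the whole model U$_k$. The exact order is settled here for U$_2$ and E$_3$. It remains open for U$_k$ with $k\ge3$, for P$_k$, and for E$_k$ with $k\ge4$.

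## References

[1] M. Belkin and K. Sinha, 'Polynomial learning of distribution families', *SIAM J. Comput.* **44** (2015), 889–911.

[2] L. Birbrair, A. Fernandes and W. D. Neumann, 'Bi-Lipschitz geometry of weighted homogeneous surface singularities', *Math. Ann.* **342** (2008), 139–144.

[3] B. R. Clarke, 'Uniqueness and Fréchet differentiability of functional solutions to maximum likelihood type equations', *Ann. Statist.* **11** (1983), 1196–1205.

[4] ———, 'A remark on robustness and weak continuity of M-estimators', *J. Austral. Math. Soc. Ser. A* **68** (2000), 411–418.

[5] B. R. Clarke and C. R. Heathcote, 'Robust estimation of k-component univariate normal mixtures', *Ann. Inst. Statist. Math.* **46** (1994), 83–93.

[6] D. L. Donoho and R. C. Liu, 'The "automatic" robustness of minimum distance functionals', *Ann. Statist.* **16** (1988), 552–586.

[7] N. Doss, Y. Wu, P. Yang and H. H. Zhou, 'Optimal estimation of high-dimensional Gaussian location mixtures', *Ann. Statist.* **51** (2023), 62–95.

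[8] S. P. Ellis, 'Dimension of the singular sets of plane-fitters', *Ann. Statist.* **23** (1995), 490–501.

[9] F. R. Hampel, 'A general qualitative definition of robustness', *Ann. Math. Statist.* **42** (1971), 1887–1896.

[10] M. Hardt and E. Price, 'Tight bounds for learning a mixture of two Gaussians', in: *Proc. 47th ACM Symposium on Theory of Computing* (2015), 753–760.

[11] S. Hundrieser, T. Manole, D. Litskevich and A. Munk, 'Local Poisson deconvolution for discrete signals', preprint (2025).

[12] V. Iverson, G. Kamath, A. Mouzakis and A. Smith, 'Robust statistical estimators with bounded empirical sensitivity', arXiv:2605.21860 (2026).

[13] P. C. Kainen, V. Kůrková and A. Vogt, 'Approximation by neural networks is not continuous', *Neurocomputing* **29** (1999), 47–56.

[14] A. T. Kalai, A. Moitra and G. Valiant, 'Efficiently learning mixtures of two Gaussians', in: *Proc. 42nd ACM Symposium on Theory of Computing* (2010), 553–562.

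[15] J. Kleinberg and É. Tardos, 'Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields', *J. ACM* **49** (2002), 616–639.

[16] V. Krätschmer, A. Schied and H. Zähle, 'Domains of weak continuity of statistical functionals with a view toward robust statistics', *J. Multivariate Anal.* **158** (2017), 1–19.

[17] J. Li and L. Schmidt, 'Robust and proper learning for mixtures of Gaussians via systems of polynomial inequalities', in: *Proc. 30th Conference on Learning Theory* (2017).

[18] C. McDiarmid, 'On the method of bounded differences', in: *Surveys in combinatorics* (Cambridge University Press, Cambridge, 1989), 148–188.

[19] K. Pearson, 'Contributions to the mathematical theory of evolution', *Philos. Trans. Roy. Soc. London Ser. A* **185** (1894), 71–110.

[20] H. Teicher, 'Identifiability of finite mixtures', *Ann. Math. Statist.* **34** (1963), 1265–1269.

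[21] D. Yarotsky, 'Optimal approximation of continuous functions by very deep ReLU networks', in: *Proc. 31st Conference on Learning Theory* (2018).
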